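\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Spin}{\operatorname{Spin}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\OO{\mathbb{O}}
\def\K{\mathbb{K}}
\def\M{\mathbb{M}}
\def\cH{\mathcal{H}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\X{\mathbf{X}}
\def\Z{\mathbf{Z}}
\def\bA{\mathbf{A}}
\def\bK{\mathbf{K}}
\def\bS{\mathbf{S}}
\def\bV{\mathbf{V}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\qi{\mathrm{i}}
\def\qj{\mathrm{j}}
\def\qk{\mathrm{k}}
\def\id{\mathbf{1}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
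\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Quasiconvexification under transitive symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integrands with two rows studied by Pedregal in connection with inverse conductivity are homogeneous of degree two, and invariant under a group that is transitive on the sphere. We determine when symmetries of this kind force the rank-one convex, quasiconvex and polyconvex envelopes to agree. For integrands on $m\times N$ matrices that are homogeneous of degree $p>1$ and right-invariant under a closed group $\Gamma\subset O(N)$, this happens exactly when $m=p=2$ and the identity component of $\Gamma$ is $SO(N)$, $U(N/2)$, $SU(N/2)$ with $N\ge4$, $G_2$ or $\Spin(7)$. In these cases we give a finite-dimensional formula for the quasiconvexification, and we solve the inverse quasiconvexification problem for every quasiconvex member of the class that is positive on rank-one matrices.
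\end{abstract}

\maketitle

\section{Introduction}
The relaxation of a non-convex vector variational problem is governed by the quasiconvexification $Q\phi$ of its integrand
$$
\phi:\M^{m\times N}\to\R .
$$
This function can seldom be computed from its definition. The usual procedure (\cite{Dac}) is to enclose it between the polyconvex and the rank-one convex envelopes,
$$
P\phi\le Q\phi\le R\phi,
$$
and to hope that the two bounds meet. Here each envelope is the supremum of the real-valued minorants of the corresponding kind, and is $-\infty$ if there are none.

In \cite{Ped}, Pedregal shows that the bounds do meet for the product of the lengths of the rows $\bx,\by$ of a $2\times2$ or $2\times3$ matrix $\F$, an integrand coming from inverse conductivity. He also proposes the inverse problem of describing, for a given $\phi_0$, all $\phi$ with $Q\phi=\phi_0$. The main functions of two rows in that paper are
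$$
|\bx|\,|\by|,\qquad |\det\F|,\qquad |\bx\times\by|,\qquad \Big|\sum_{i=1}^n\det\F_i\Big|,
$$
the last one for a matrix made of $n$ square blocks $\F_i$. All four are homogeneous of degree two. Each is also invariant under a group that acts on both rows at once and is transitive on the unit sphere: the rotation group for the first three, and the unitary group for the last. We ask whether this is what makes the computation possible.
\begin{quote}
For which degrees and which groups do homogeneity and invariance, with no other information on the integrand, force the three envelopes to agree?
\end{quote}

For a closed subgroup $\Gamma\subset O(N)$, let $\cH^m_p(\Gamma)$ be the class of continuous functions $\phi:\M^{m\times N}\to\R$ such that
$$
\phi(\tau\F\gamma)=\tau^p\phi(\F),\qquad \tau>0,\quad \gamma\in\Gamma .
$$
We impose no sign condition, and no invariance under multiplication on the left. The answer is the following.

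\begin{theorem}\label{main}
Let $m,N\ge2$ and $p>1$. The identities $P\phi=Q\phi=R\phi$ hold for every $\phi\in\cH^m_p(\Gamma)$ if and only if $m=2$, $p=2$, and the identity component of $\Gamma$ is conjugate to one of
$$
SO(N),\qquad U(n),\ SU(n)\ \ (N=2n\ge4),\qquad G_2\ \ (N=7),\qquad \Spin(7)\ \ (N=8).
$$
\end{theorem}

The positive part comes with a formula, for which we need some notation. Let $\K$ be $\R$, $\C$ or the quaternions $\HH$. Identify $\R^N$, $N\ge2$, with $\K^n$, with scalars acting on the right and Hermitian product $\langle\bx,\by\rangle=\sum\bar x_iy_i$. We write $\cH(\K^n)$ for $\cH^2_2(\Gamma)$ when $\Gamma$ is the group $O(n)$, $U(n)$ or $Sp(n)$ preserving this product. For the matrix $\F=(\bx,\by)$ with rows $\bx$ and $\by$, put
$$
\omega(\F)=\im\langle\bx,\by\rangle\in\im\K,\qquad
\Delta(\F)=\sqrt{|\bx|^2|\by|^2-|\langle\bx,\by\rangle|^2}.
$$
A function will be called \emph{elementary} if it has the form
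\begin{equation}\label{elem}
e(\F)=\tr(\bS\F\F^T)+c\cdot\omega(\F)+\beta\Delta(\F),
\end{equation}
where $\bS$ is a real, symmetric, positive semidefinite $2\times2$ matrix, $c\in\im\K$ and $\beta\ge0$. It is \emph{strict} if $\bS$ is positive definite. When $n=1$ we have $\Delta=0$, and we take $\beta=0$. For instance, for $\Gamma=SO(2)=U(1)$ the elementary functions are $\tr(\bS\F\F^T)$ plus a real multiple of $\det\F$.

\begin{theorem}\label{formula}
For every $\phi\in\cH(\K^n)$,
$$
R\phi(\F)=\max\{e(\F): e\hbox{ elementary},\ e\le\phi\},
$$
where $\max\emptyset=-\infty$. If
\begin{equation}\label{good}
\K\neq\HH\quad\hbox{or}\quad n=1,
\end{equation}
then $P\phi=Q\phi=R\phi$.
\end{theorem}

On $\HH^2$ the function $\Delta$ is, up to transposition, Grabovsky's rank-one convex integrand that is not quasiconvex (\cite{Gra}). The formula shows that this one function accounts for the whole failure of the quaternionic groups in Theorem \ref{main}.

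For the inverse problem we obtain a necessary and sufficient condition, in which no symmetry is asked of the unknown integrand.

\begin{theorem}\label{inverse}
Assume \eqref{good}, and let $\phi_0\in\cH(\K^n)$ be rank-one convex and positive on rank-one matrices. Put
$$
\Z=\{\F: e(\F)=\phi_0(\F)\hbox{ for some strict elementary }e\le\phi_0\}.
$$
A continuous function $\phi\le C(1+|\F|^2)$ satisfies $Q\phi=\phi_0$ if and only if
$$
\phi=\phi_0\hbox{ on }\Z,\qquad \phi\ge\phi_0\hbox{ everywhere}.
$$
If $\phi_0$ is $C^2$ away from the origin, $\Z$ may be replaced by the set of non-zero matrices at which $\phi_0$ satisfies the strict Legendre--Hadamard condition.
\end{theorem}

Thus $\overline\Z$ is the smallest possible coincidence set, and $\phi_0$ has no such preimage other than itself precisely when $\Z$ is dense.

The closest earlier results on integrands assume invariance on both sides. Martin, Ghiba and Neff \cite{MGN} proved that rank-one convexity implies polyconvexity for objective, isotropic planar energies of degree zero, and the corresponding envelopes were found in \cite{MVGSN}. Corollary \ref{isochoric} removes isotropy from their theorem. Guerra and Kristensen \cite{GK}, who also combine homogeneity and symmetry with convexity along rank-one lines, obtained polyconvexity at conformal matrices for non-negative, isotropic, rank-one convex integrands on $\M^{N\times N}$ of degree $p\ge N$. They showed as well that this fails if all invariance is dropped. For isotropic planar quartics, see \cite{BP}. One-sided invariance has been exploited for \emph{sets} of wells with equal determinant, whose hulls are described by the same quantities that appear in \eqref{elem} (\cite{SvW}, \cite{BD}). In three dimensions it does not make rank-one convexity imply quasiconvexity (\cite{CDD}). As far as we know, Theorem \ref{formula} is new even for $SO(2)$.

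Section \ref{basic} proves Theorem \ref{formula} and the sufficiency in Theorem \ref{main}. Theorem \ref{inverse} is proved in Section \ref{general}, and illustrated in Section \ref{examples}. The necessity in Theorem \ref{main} occupies Section \ref{counter}, and Section \ref{ext} records further consequences. The known facts that we use are listed as (A1)--(A5) in the Appendix.

\section{A basic principle}\label{basic}
Let $\bx\wedge\by$ be the vector of $2\times2$ minors of $\F$. The function $\omega$ is bilinear and antisymmetric in the rows, so its components are linear combinations of these minors. Moreover
\begin{equation}\label{delta}
\Delta^2=|\bx\wedge\by|^2-|\omega|^2,\qquad \Delta(\bx,\by)=|\bx|\,\dist(\by,\bx\K).
\end{equation}
Hence $\omega$ and $\Delta$ do not change under
\begin{equation}\label{left}
\F\mapsto\bA\F,\qquad \bA\in SL(2,\R).
\end{equation}
These maps preserve the class $\cH(\K^n)$, the family of elementary functions, and rank-one lines. One of them takes any given rank-one line into a line along which $\bx$ is constant, and there $\Delta$ is convex by \eqref{delta}. So all elementary functions are rank-one convex.

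Under \eqref{good} they are polyconvex. Indeed, $\Delta=0$ if $n=1$. For $\K=\R$ or $\C$, Lagrange's identity
$$
\Delta^2=\sum_{i<j}|x_iy_j-x_jy_i|^2
$$
shows that $\Delta$ is a seminorm of $\bx\wedge\by$.

The principle is that a supporting plane in the second row, at a fixed value of the first, is carried by the group to a minorant on the whole space. For a suitable choice of $\bA$ in \eqref{left}, this minorant is elementary.

\begin{lemma}\label{key}
Let $\phi\in\cH(\K^n)$ be differentiable at a matrix $\F_0$ of rank two, and suppose that
\begin{equation}\label{weier}
\phi(\F_0+\X)\ge\phi(\F_0)+\nabla\phi(\F_0):\X\qquad\hbox{for every rank-one }\X.
\end{equation}
Then there is an elementary $e\le\phi$ with $e(\F_0)=\phi(\F_0)$.
\end{lemma}

\begin{proof}
After a change of variables \eqref{left} and a dilation, we may assume that the rows $\bx_0,\by_0$ of $\F_0$ are orthonormal in $\R^N$. Let $\bu,\bv$ be the rows of $\nabla\phi(\F_0)$.

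If $\bA\in SO(2)$, the matrix $\bA\F_0$ has orthonormal rows and the same $\omega$ as $\F_0$. The two pairs of rows therefore have the same Hermitian Gram matrix, and by the Gram--Schmidt process they differ by an element of the group. Thus $\phi(\bA\F_0)=\phi(\F_0)$. Differentiating at $\bA=\id$, we find that
$$
\nabla\phi(\F_0)\F_0^T=\begin{pmatrix}\bu\cdot\bx_0&\bu\cdot\by_0\\ \bv\cdot\bx_0&\bv\cdot\by_0\end{pmatrix}
$$
is symmetric. A further change \eqref{left} with $\bA\in SO(2)$ conjugates this matrix by $\bA$. We may therefore diagonalize it and order its eigenvalues, so that
$$
\bv\cdot\bx_0=0,\qquad \bu\cdot\bx_0\ge\bv\cdot\by_0 .
$$
By Euler's identity its trace is $2\phi(\F_0)$, and consequently
$$
\alpha:=\phi(\F_0)-\bv\cdot\by_0=\tfrac12(\bu\cdot\bx_0-\bv\cdot\by_0)\ge0 .
$$
Applying \eqref{weier} to variations of the second row gives
\begin{equation}\label{plane}
\phi(\bx_0,\by)\ge\alpha+\bv\cdot\by\quad\hbox{for all }\by,\qquad\hbox{with equality at }\by_0 .
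\end{equation}

Denote by a prime the orthogonal projection onto $(\bx_0\K)^\perp$, and put $c=\langle\bx_0,\bv\rangle$ and $\beta=|\bv'|$. Since $\bv\cdot\bx_0=0$, we have $c\in\im\K$ and
$$
\bv\cdot\by=c\cdot\omega(\bx_0,\by)+\bv'\cdot\by',\qquad |\by'|=\Delta(\bx_0,\by).
$$
The stabilizer of $\bx_0$ fixes $\bx_0\K$ pointwise and is transitive on the spheres of $(\bx_0\K)^\perp$. It leaves the left-hand side of \eqref{plane} unchanged. Maximizing the right-hand side over it, we get
$$
\phi(\bx_0,\by)\ge\alpha+c\cdot\omega(\bx_0,\by)+\beta\Delta(\bx_0,\by)\ge\alpha+\bv\cdot\by .
$$
The elementary function $e=\alpha|\bx|^2+c\cdot\omega+\beta\Delta$ thus agrees with $\phi$ at $\F_0$, and $e\le\phi$ whenever $\bx=\bx_0$. Both functions belong to $\cH(\K^n)$, and the group is transitive on the sphere. Hence $e\le\phi$ whenever $\bx\ne0$, and everywhere by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
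We first check that the closed set of triples $(\bS,c,\beta)$ with $e\le\phi$ is bounded. For a unit vector $\xi\in\R^N$ and $\ba\in\R^2$,
$$
0\le\ba\cdot\bS\ba=e(\ba\otimes\xi)\le\phi(\ba\otimes\xi),
$$
which bounds $\bS$. On orthonormal pairs of rows, $(\omega,\Delta)$ takes every unit value with $\Delta\ge0$ (with $\Delta=0$, if $n=1$). So the inequality $c\cdot\omega+\beta\Delta\le\phi$ bounds $(c,\beta)$.

Every elementary minorant of $\phi$ lies below $R\phi$, so there is nothing more to prove if $R\phi\equiv-\infty$. Otherwise $R\phi$ is finite and rank-one convex, hence locally Lipschitz, and it inherits the symmetries of $\phi$. Lemma \ref{key} then applies to $R\phi$ at almost every matrix. Given $\F$, choose such matrices $\F_k\to\F$, and elementary $e_k\le R\phi$ with $e_k(\F_k)=R\phi(\F_k)$. A subsequence of the $e_k$ converges to an elementary $e\le\phi$ with $e(\F)=R\phi(\F)$. Under \eqref{good} this $e$ is polyconvex, so that $R\phi\le P\phi$.
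\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Passing to the identity component enlarges the class, so we may take $\Gamma$ to be one of the groups listed. By (A5), the groups $SO(N)$ with $N\ge3$, $G_2$ and $\Spin(7)$ are transitive on orthonormal pairs, so their class is $\cH(\R^N)$. The class of $U(n)$, including $U(1)=SO(2)$, is $\cH(\C^n)$. So is that of $SU(n)$ for $n\ge3$, since the determinant of a unitary map can be corrected on the orthogonal complement of the complex span of two vectors. Finally, $SU(2)=Sp(1)$ has the class $\cH(\HH^1)$. Condition \eqref{good} holds in every case.
\end{proof}

Lemma \ref{key} does not require rank-one convexity away from $\F_0$. It therefore shows that simple laminates are enough to detect the coincidence set.

\begin{corollary}
Assume \eqref{good}, and let $\phi\in\cH(\K^n)$ be differentiable at a matrix $\F_0$ of rank two. Then $Q\phi(\F_0)=\phi(\F_0)$ if and only if \eqref{weier} holds.
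\end{corollary}

\begin{proof}
If \eqref{weier} holds, the lemma gives a polyconvex minorant touching $\phi$ at $\F_0$. Conversely, if $Q\phi(\F_0)=\phi(\F_0)$, then on each rank-one line through $\F_0$ the function $Q\phi$ is a convex minorant touching $\phi$ there. This gives \eqref{weier}.
\end{proof}

\section{A general principle}\label{general}
Let $D$ be the unit cube of $\R^N$. A function $\phi_0$ is \emph{strongly quasiconvex at} $\F$ if, for some $\eps>0$,
$$
\int_D\phi_0(\F+\nabla\bv)\ge\phi_0(\F)+\eps\int_D|\nabla\bv|^2,\qquad \bv\in W^{1,\infty}_0(D,\R^m).
$$
This holds whenever $\phi_0$ is touched from below at $\F$ by the sum of a quasiconvex function and $\eps|\cdot|^2$. The next statement involves no symmetry. It is a counterpart for integrands of Zhang's theorem on the quasiconvex exposed points of compact sets (\cite{ZhE}). The approximation from below in its proof is in the spirit of \cite{Kri}.

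\begin{proposition}\label{exposed}
Let $\phi_0$ be quasiconvex and $\phi$ continuous on $\M^{m\times N}$, with
$$
2\kappa|\F|^2-C\le\phi_0(\F)\le\phi(\F)\le C(1+|\F|^2),\qquad \kappa,C>0.
$$
Then $Q\phi=\phi_0$ if and only if $\phi=\phi_0$ at every matrix where $\phi_0$ is strongly quasiconvex.
\end{proposition}

\begin{proof}
Suppose that $Q\phi=\phi_0$ and that $\phi_0$ is strongly quasiconvex at $\F$. Take $\bv_k\in W_0^{1,\infty}$ with $\int_D\phi(\F+\nabla\bv_k)\to\phi_0(\F)$. Since $\phi\ge\phi_0$, we have $\nabla\bv_k\to0$ in $L^2$. The same integrals then tend to $\phi(\F)$, and $\phi(\F)=\phi_0(\F)$.

For the converse, put $\phi_k=\min\{\phi,\kappa|\cdot|^2+k\}$ for $k\ge1$. We claim that
\begin{equation}\label{trunc}
Q\phi_k\nearrow Q\phi .
\end{equation}
Fix $\F$, and choose $\bv_k\in W^{1,\infty}_0$ with $\int_D\phi_k(\F+\nabla\bv_k)\le Q\phi_k(\F)+1/k$. This sequence is bounded in $W^{1,2}$. After periodic extension and rescaling, it also tends to zero uniformly. Along a subsequence, let $\bw_k\rightharpoonup0$ be the maps given by (A4). Let $E_k$ be the set where $\nabla\bw_k\ne\nabla\bv_k$ or $\phi_k(\F+\nabla\bv_k)\ne\phi(\F+\nabla\bv_k)$. Then $|E_k|\to0$, by (A4) and Chebyshev's inequality, and
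$$
\int_D\phi(\F+\nabla\bw_k)\le\int_D\phi_k(\F+\nabla\bv_k)+\int_{E_k}\big(C+\phi(\F+\nabla\bw_k)\big).
$$
The last term tends to zero by equi-integrability. The lower limit of the left-hand side is at least $Q\phi(\F)$, by weak lower semicontinuity for $Q\phi$. This proves \eqref{trunc}.

Now suppose that $Q\phi(\F_0)>\phi_0(\F_0)$ for some $\F_0$. For large $k$ and small $\delta>0$, the function
$$
\chi=(1-\delta)\,Q\phi_k+\delta\,(\kappa|\cdot|^2-C)
$$
satisfies $\chi(\F_0)>\phi_0(\F_0)$, and $\chi\le\phi_k$. In particular $\chi-\phi_0$ tends to $-\infty$ at infinity, so it has a maximum $\mu>0$ at some $\F_1$. Then $\chi-\mu$ touches $\phi_0$ from below at $\F_1$, and $\phi_0$ is strongly quasiconvex there. However,
$$
\phi(\F_1)\ge\chi(\F_1)>\phi_0(\F_1).\qedhere
$$
\end{proof}

In general, strong quasiconvexity is as hard to test as quasiconvexity. In our class it reduces to a finite-dimensional condition, and for smooth integrands to a local one.

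\begin{proof}[Proof of Theorem \ref{inverse}]
By Theorem \ref{formula}, $\phi_0$ is polyconvex and is touched from below at every matrix by an elementary function. Take one that touches at a rank-one matrix; its $\bS$ is not zero. If $\bS\ba=0$ for some $\ba\ne0$, average it with one that touches at $\ba\otimes\xi$, where $\xi\neq0$. In either case we obtain a strict elementary $e_0\le\phi_0$. Subtracting the quasiaffine term $c\cdot\omega$ of $e_0$ from $\phi_0$ and $\phi$ gives the lower bound required in Proposition \ref{exposed}. So, for the first assertion, it is enough to identify $\Z$ with the set where $\phi_0$ is strongly quasiconvex.

A strict elementary function is the sum of an elementary one and $\eps|\cdot|^2$, so $\phi_0$ is strongly quasiconvex on $\Z$. Conversely, suppose that it is strongly quasiconvex at $\F$. For small $\eps>0$, the function $\psi=\phi_0-\eps|\cdot|^2$ has the quasiconvex minorant $e_0-\eps|\cdot|^2$, and $Q\psi(\F)=\psi(\F)$ by (A1). Theorem \ref{formula} gives an elementary $e\le\psi$ touching at $\F$. Then $e+\eps|\cdot|^2$ shows that $\F\in\Z$.

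Let now $\phi_0$ be $C^2$ away from the origin, and let $\Z'$ be the open cone where the strict Legendre--Hadamard condition holds. Strict elementary functions are uniformly convex on rank-one lines, so $\Z\setminus\{0\}\subset\Z'$. Also $\Z\ne\{0\}$, since otherwise the first assertion would give $Q(\phi_0+|\cdot|^2)=\phi_0$. Hence $\Z\subset\overline{\Z'}$.

Take $\F\in\Z'$ of rank two. There is $\eps>0$ such that
$$
\phi_0(\F+\X)-\phi_0(\F)-\nabla\phi_0(\F):\X\ge\eps|\X|^2\qquad\hbox{for every rank-one }\X .
$$
For small $\X$ this is Taylor's formula, and convexity along rays extends it to any bounded set. For large $\X$ it follows from homogeneity and the positivity of $\phi_0$ on rank-one matrices. Lemma \ref{key}, applied to $\phi_0-\eps|\cdot|^2$, now gives $\F\in\Z$. Therefore $\Z$ and $\Z'$ have the same closure, which suffices because $\phi$ is continuous.
\end{proof}

\section{Some examples}\label{examples}
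In this section $\K=\R$ and $N\ge2$ is arbitrary, so that $\omega=0$ and $\Delta=|\bx\wedge\by|$. Consider first a mixture of any number of isotropic media, each coupling two potentials through a matrix $\bS_j$.

\begin{corollary}
Let $\bS_1,\dots,\bS_k$ be symmetric, positive semidefinite $2\times2$ matrices, and let $\phi(\F)=\min_j\tr(\bS_j\F\F^T)$. Then
$$
Q\phi(\F)=\max_{\bS}\Big\{\tr(\bS\F\F^T)+2\,|\bx\wedge\by|\,\min_j\sqrt{\det(\bS_j-\bS)}\Big\},
$$
where $\bS$ runs through the symmetric matrices with $0\le\bS\le\bS_j$ for all $j$.
\end{corollary}

\begin{proof}
Let $\bA$ be symmetric and $\beta\ge0$. The inequality $\tr(\bA\G)\ge\beta\sqrt{\det\G}$ holds for all $\G\ge0$ if and only if $\bA\ge0$ and $\beta\le2\sqrt{\det\bA}$. Use this in Theorem \ref{formula}, with $\bA=\bS_j-\bS$ and $\G=\F\F^T$.
\end{proof}

The second example is a coercive version of the integrand in \cite{Ped}. Relaxations of this type in impedance tomography go back to Kohn and Vogelius \cite{KV}.

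\begin{proposition}\label{tikhonov}
For $0\le\eps<1$, put
$$
\phi(\F)=|\bx|\,|\by|+\tfrac\eps2|\F|^2,\qquad \Z_\eps=\{\F:|\bx\cdot\by|\le\eps|\bx|\,|\by|\}.
$$
Then $Q\phi=\phi$ on $\Z_\eps$, while off $\Z_\eps$
$$
Q\phi(\F)=\tfrac\eps2|\F|^2+\eps\,|\bx\cdot\by|+\sqrt{1-\eps^2}\,|\bx\wedge\by| .
$$
If $\eps>0$, a continuous $\psi$ of at most quadratic growth has $Q\psi=Q\phi$ if and only if $\psi\ge Q\phi$, with equality on $\Z_\eps$.
\end{proposition}

\begin{proof}
For $|\theta|\le\eps$, the function
$$
e_\theta=\tfrac\eps2|\F|^2+\theta\,\bx\cdot\by+\sqrt{1-\theta^2}\,|\bx\wedge\by|
$$
is elementary. It lies below $\phi$, with equality exactly when $\bx\cdot\by=\theta|\bx||\by|$. This gives the lower bounds, and $Q\phi=\phi$ on $\Z_\eps$.

If $\bx\cdot\by>\eps|\bx||\by|$, consider the rank-one line $(\bx+t\bw,\by-t\bw)$ with $\bw=\bx+\by\ne0$. The function $e_\eps$ is constant on it, and the scalar product of the rows tends to $-\infty$ in both directions. So the line meets $\{\phi=e_\eps\}$ on each side of $\F$, and $Q\phi(\F)\le e_\eps(\F)$. The other sign is symmetric.

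Finally, let $\eps>0$. The function $e_\theta$ is strict for $|\theta|<\eps$, so the set $\Z$ of Theorem \ref{inverse} for $\phi_0=Q\phi$ contains $\{|\bx\cdot\by|<\eps|\bx||\by|\}$. By the same theorem, $\Z\subset\{\phi=Q\phi\}=\Z_\eps$. Hence $\overline\Z=\Z_\eps$.
\end{proof}

As $\eps\searrow0$, these smallest coincidence sets shrink to the matrices with orthogonal rows, which is the set used in \cite{Ped}. For $\eps=0$ we obtain $Q(|\bx||\by|)=|\bx\wedge\by|$ in every dimension, in agreement with \cite{Ped} for $N=2,3$. On $\M^{2\times2n}$ with $n\ge2$, this corrects the value $|\sum_i\det\F_i|$ stated in \cite[Theorem 6.1]{Ped}. That value is $|\omega|$ for $\K=\C$, and it omits the term $\Delta$ in \eqref{delta}.

\section{Some counterexamples}\label{counter}
We now prove the necessity in Theorem \ref{main}. In each excluded class we must find a rank-one convex function that is not polyconvex. Except in the last subsection, the function will even be quasiconvex. The tool is the following way of symmetrizing a quasiconvex function while keeping control of a few of its values.

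\begin{lemma}\label{symm}
Let $p>1$, and let $T$ be quasiaffine on $\M^{m\times N}$, and affine if $p\le2$, with $T(0)<0$. Suppose that $\F_1,\dots,\F_k$ satisfy $T(\F_i)>0$ and
\begin{equation}\label{orbit}
T(\tau\F_i\gamma)\le\tau^p\,T(\F_i),\qquad\tau>0,\quad\gamma\in\Gamma .
\end{equation}
Then the set $\bK$ of those matrices $\tau\F_i\gamma$ for which equality holds is compact. For every $\F_0\notin Q\bK$, there is a quasiconvex $\phi\in\cH^m_p(\Gamma)$ with
$$
\phi(\F_0)>T(\F_0),\qquad\phi(\F_i)=T(\F_i),\quad 1\le i\le k.
$$
\end{lemma}

\begin{proof}
The difference between the two sides of \eqref{orbit} is continuous on $[0,\infty)\times\Gamma$, positive at $\tau=0$, and of order $\tau^p$ at infinity. So $\bK$ is compact. By (A2), for small $\delta>0$ the function
$$
f=\big(Q\dist(\cdot,\bK)-\delta\big)_+
$$
is positive at $\F_0$. It is quasiconvex, grows at most linearly, and vanishes near $\bK$. Hence, for small $\eps>0$, the quasiconvex function $g=T+\eps f$ satisfies
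$$
g(0)<0,\qquad g(\tau\F_i\gamma)\le\tau^p\,T(\F_i)\quad\hbox{for all }\tau,\gamma,i.
$$
The first inequality and the growth of $g$ give $g\le C|\F|^p$. Therefore
$$
\phi(\F)=\sup_{\tau>0,\ \gamma\in\Gamma}\tau^{-p}g(\tau\F\gamma)
$$
is finite. It is quasiconvex, hence continuous, and it has all the required properties.
\end{proof}

We will mostly use one fixed configuration. Consider a plane of matrices
$$
\F(s,t)=\F_*+s\,\ba\otimes\xi+t\,\bb\otimes\eta,
$$
with $\ba,\bb$ independent and $\xi,\eta$ independent, and put
\begin{equation}\label{four}
\F_0=\F(2,2),\quad\F_1=\F(4,1),\quad\F_2=\F(1,4),\quad\F_3=\F(-2,-2).
\end{equation}

\begin{lemma}\label{three}
Suppose that $T,\F_1,\F_2,\F_3$ satisfy the hypotheses of Lemma \ref{symm}, and that
$$
\bK\subset\{\F(s,t):\min(s,t)\le1\}.
$$
Then $\cH^m_p(\Gamma)$ contains a quasiconvex function that is not polyconvex.
\end{lemma}

\begin{proof}
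Choose $\bA\in\M^{2\times m}$ and $\bV\in\M^{N\times2}$ so that the map $\F\mapsto\bA(\F-\F_*)\bV$ sends $\F(s,t)$ to $\diag(s,t)$. The separately convex function $(s-1)_+(t-1)_+$ vanishes on the image of $\bK$, and not at $(2,2)$. By (A3), $\diag(2,2)$ is outside the quasiconvex hull of that image. Composition with our map preserves quasiconvexity, so $\F_0\notin Q\bK$. Let $\phi$ be given by Lemma \ref{symm}.

On our plane every minor is a linear combination of $1,s,t,st$, and the four points in \eqref{four} lie on the hyperbola $st=4$. So the value of any minor at $\F_0$ is the average of its values at $\F_1,\F_2,\F_3$ with weights $\frac49,\frac49,\frac19$. In particular
$$
\phi(\F_0)>T(\F_0)=\tfrac49\phi(\F_1)+\tfrac49\phi(\F_2)+\tfrac19\phi(\F_3),
$$
and $\phi$ is not polyconvex.
\end{proof}

Below we use repeatedly that $p\tau-(p-1)\le\tau^p$, with equality only at $\tau=1$.

\subsection{Other sizes and other degrees}
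The class of $O(N)$ is contained in the class of every $\Gamma$, so here it suffices to treat $\Gamma=O(N)$. We may also take $N=2$. Indeed, for a quasiconvex $\phi\in\cH^m_p(O(2))$, put
$$
\tilde\phi(\F)=\max\{\phi(\F\bV):\bV\in\M^{N\times2},\ \bV^T\bV=\id\}.
$$
This is a quasiconvex member of $\cH^m_p(O(N))$. Suppose that $\F$ consists of a block $\G\in\M^{m\times2}$ followed by zero columns. Then $\F\bV=\G\gamma\diag(\sigma_1,\sigma_2)\gamma'$, with $\gamma,\gamma'\in O(2)$ and $|\sigma_i|\le1$. The value of $\phi$ at this matrix is separately convex in $(\sigma_1,\sigma_2)$, and equals $\phi(\G)$ at the corners of $[-1,1]^2$. So $\tilde\phi(\F)=\phi(\G)$, and $\tilde\phi$ is not polyconvex if $\phi$ is not.

\smallskip
\emph{The case $m\ge3$.} Ignoring the remaining rows, we take $m=3$ and
$$
\F(s,t)=\begin{pmatrix}s&0\\0&t+3\\1&0\end{pmatrix},\qquad T(\F)=pF_{31}-(p-1).
$$
Then \eqref{orbit} holds, with equality only for $\tau=1$ and $\gamma=\diag(1,\pm1)$. The reflection sends $\F(s,t)$ to $\F(s,-t-6)$, so Lemma \ref{three} applies.

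\smallskip
\emph{The case $m=2$, $1<p<2$.} As in \v Sver\'ak's subquadratic examples \cite{SvS}, two matrices are enough. Take
$$
\F_1=\diag(\tfrac32,\tfrac12),\quad\F_2=\diag(\tfrac12,\tfrac32),\quad\F_0=\id,\quad T(\F)=\tfrac p2\tr\F-(p-1).
$$
We have $\tr(\F_i\gamma)\le2$, with equality only for $\gamma=\id$. So \eqref{orbit} holds with $\bK=\{\F_1,\F_2\}$, and the determinant shows that $\F_0\notin Q\bK$. The function given by Lemma \ref{symm} is not convex. As its growth is subquadratic, it is not polyconvex either, by (A1).

\smallskip
\emph{The case $m=2$, $p>2$.} Put
$$
\rho=\frac{p-1}{p-2},\qquad L=\max\{4,\rho\},\qquad\G=\diag(2L,-L),\qquad T(\F)=\tr\F-\det\F-d .
$$
The constant $d$ is chosen so that $\G$ lies on the quadric
$$
\Sigma=\{\F=\F^T:(p-1)\tr\F-(p-2)\det\F=pd\}.
$$
Note that $d>L/2\ge2$. We claim that every $\F\in\Sigma$ close to $\G$ satisfies $T(\F)>0$ and \eqref{orbit}, with equality only for $\tau=1$, $\gamma=\id$.

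For such $\F$ we have $\tr\F>0>\det\F$, and so $pT(\F)=\tr\F-2\det\F>0$. A rotation $\gamma\ne\id$ strictly lowers the trace and keeps the determinant. The derivative of $\tau^{-p}T(\tau\F)$ has the sign of
$$
pd-(p-1)\tau\tr\F+(p-2)\tau^2\det\F,
$$
which is strictly decreasing and vanishes at $\tau=1$. Finally, if $\gamma$ is a reflection and $\sigma_1,\sigma_2$ are the singular values of $\F$, then
$$
T(\tau\F\gamma)\le\tau(\sigma_1+\sigma_2)-\tau^2\sigma_1\sigma_2-d\le\frac{(\sigma_1+\sigma_2)^2}{4\sigma_1\sigma_2}-d<0,
$$
because the quotient equals $9/8$ at $\G$. This proves the claim.

It remains to place the configuration \eqref{four} on $\Sigma$, near $\G$. The equation of $\Sigma$ can be written as $\det(\F-\rho\id)=\det(\G-\rho\id)$. Since $\G-\rho\id$ is indefinite, it equals $\xi\otimes\eta+\eta\otimes\xi$ for two independent vectors $\xi,\eta$. Put
$$
\F(s,t)=\rho\id+\sqrt{1+4\delta^2}\,(\G-\rho\id)+\delta\,(s\,\xi\otimes\xi+t\,\eta\otimes\eta).
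$$
Then
$$
\det(\F(s,t)-\rho\id)=(1+4\delta^2-\delta^2st)\det(\G-\rho\id),
$$
so $\F(s,t)\in\Sigma$ when $st=4$. For small $\delta>0$, Lemma \ref{three} applies with $\bK=\{\F_1,\F_2,\F_3\}$.

\subsection{Groups that are not transitive}
Let $m=2$, and suppose that $\Gamma$ is not transitive on the unit sphere. Fix one orbit $\mathcal O$ in the sphere, and consider its support function
$$
h(\bu)=\max_{\bz\in\mathcal O}\bu\cdot\bz .
$$
On the sphere, $h=1$ on $\mathcal O$ and $h<1$ elsewhere. The sphere is connected, so the open cone $\{0<h(\bu)<|\bu|\}$ is not empty. At almost every point of this cone the convex function $h$ is differentiable, and then the maximizer $\bz$ is unique. Choose such a unit vector $\bu$, and put
$$
\xi=\frac{\bz}{\bu\cdot\bz}-\bu,\qquad\hbox{so that }\ \xi\ne0,\quad\xi\cdot\bu=0 .
$$
For $0<\theta<1$, the vector $\bx=\bu+\theta\xi$ is a strict convex combination of $\bu$ and $\bz/(\bu\cdot\bz)$. Hence $\bu\cdot\gamma\bx\le1$ for all $\gamma\in\Gamma$. Equality forces $\gamma\bu=\bu$ and $\gamma\bz=\bz$, and so $\gamma\bx=\bx$.

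Choose a second pair $\bv,\eta$ in the same way, with $\bv\cdot\xi\ne0$. Since $\bv\cdot\eta=0$, the vectors $\xi$ and $\eta$ are independent. Put
$$
\F(s,t)=\Big(\bu+\frac{s+3}8\,\xi,\ \bv+\frac{t+3}8\,\eta\Big),\qquad
T(\bx,\by)=\frac p2(\bu\cdot\bx+\bv\cdot\by)-(p-1).
$$
Then $T(\F_i)=1$, and \eqref{orbit} holds with $\bK=\{\F_1,\F_2,\F_3\}$. Lemma \ref{three} applies once more.

\subsection{The remaining transitive groups}\label{quat}
We are left with $m=p=2$ and a transitive group $\Gamma$ whose identity component $\Gamma^0$ is not listed in Theorem \ref{main}. By (A5), $\Gamma^0$ is $Sp(n)$, $Sp(n)U(1)$ or $Sp(n)Sp(1)$ with $n\ge2$, or else $\Spin(9)$.

In the first three cases $\Gamma$ normalizes $Sp(n)$, which is the only simple factor of $\Gamma^0$ of rank at least two. It therefore normalizes the commutant of $Sp(n)$, which is the algebra of right multiplications by quaternions, and so it permutes the lines $\bx\HH$. By \eqref{delta}, the rank-one convex function $\Delta$ belongs to $\cH^2_2(\Gamma)$.

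That $\Delta$ is not polyconvex follows from \cite{Gra}. Here is a direct verification, modelled on the three rank-one directions of \cite{SvR}. In $\HH^2\subset\HH^n$, take
$$
\bx=(1+t\qk,\ s\qj-t\qk),\qquad\by=(r\qi+t\qk,\ 1-t\qk).
$$
Then $|\bx|^2=1+s^2+2t^2$, $|\by|^2=1+r^2+2t^2$, and
$$
\langle\bx,\by\rangle=2t^2+(r+st)\qi-(s+rt)\qj+2t\qk .
$$
It follows that
$$
\Delta^2=1-4rst+r^2s^2+s^2t^2+t^2r^2 .
$$
Each of $r,s,t$ moves the matrix along a rank-one line, so every minor is a linear combination of $1,r,s,t,rs,st,tr$. Its value at the origin is thus its average over the four points of $\{\pm1\}^3$ with $rst=1$. But $\Delta$ vanishes at these four points and equals $1$ at the origin.

In the last case $\Gamma=\Spin(9)$, by (A5). Identify $\R^{16}$ with pairs of octonions, and use the Hopf map
$$
H(x_1,x_2)=(|x_1|^2-|x_2|^2,\ 2x_1\bar x_2)\in\R^9
$$
to define the invariant function
$$
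\Delta_\OO(\bx,\by)=\sqrt{\tfrac12\big(|\bx|^2|\by|^2-H(\bx)\cdot H(\by)\big)} .
$$
Since $|H(\bx)|=|\bx|^2$, the radicand is a non-negative quadratic form in $\by$ that vanishes at $\by=\bx$. So $\Delta_\OO$ is convex in $\by$ and unchanged by $\by\mapsto\by+t\bx$. By symmetry it is also unchanged by $\bx\mapsto\bx+t\by$, and hence by all the maps \eqref{left}. As in Section \ref{basic}, it is rank-one convex. On $\HH^2\subset\OO^2$, both $\Delta_\OO^2$ and $\Delta^2$ equal
$$
|x_1|^2|y_2|^2+|x_2|^2|y_1|^2-2\operatorname{Re}(x_1\bar x_2y_2\bar y_1).
$$
The same four points show that $\Delta_\OO$ is not polyconvex. The proof of Theorem \ref{main} is complete.

\section{Some extensions}\label{ext}
Rank-one convexity and polyconvexity are preserved by transposition. Theorems \ref{main} and \ref{formula} therefore also hold on $\M^{N\times m}$, with $\Gamma$ acting on the left. In particular, the three envelopes agree for every continuous, frame-indifferent membrane energy on $\M^{3\times2}$ of degree two, whatever its anisotropy.

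The function $\Delta$ on $\HH^2$ is not quasiconvex on $\M^{8\times2}$ (\cite{Gra}). By the recent preprint \cite[Theorem 1.2]{ABGP}, its restriction to purely imaginary entries is not quasiconvex on $\M^{2\times6}$ either. Combined with Subsection \ref{quat}, these two results show that our list also answers Morrey's question for transitive groups when $m=p=2$. With either convention, rank-one convexity implies quasiconvexity throughout the class exactly for the groups in Theorem \ref{main}. We do not address that question for the other classes.

Finally, we record the anisotropic version of the theorem of \cite{MGN}.

\begin{corollary}\label{isochoric}
Let $W:GL^+(2)\to\R$ satisfy $W(\tau\gamma\G)=W(\G)$ for $\tau>0$ and $\gamma\in SO(2)$. If $W$ is convex on rank-one segments in $GL^+(2)$, then it is a supremum of functions
$$
\G\mapsto\frac{|\G\bb|^2}{\det\G}+c,\qquad\bb\in\R^2,\quad c\in\R .
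$$
In particular, $W$ is polyconvex.
\end{corollary}

\begin{proof}
The function $\phi(\F)=W(\F^{-1})\det\F$ is again rank-one convex on $GL^+(2)$ (\cite{Ball}). It is homogeneous of degree two and right-invariant under $SO(2)$. The proof of Lemma \ref{key} for $\K^n=\C^1$ applies to it, with $\by$ restricted to the half-plane $\det(\bx_0,\by)>0$. Thus, at almost every $\F_0$, $\phi$ is touched from below on $GL^+(2)$ by some $|\F^T\ba|^2+c\det\F$.

The coefficients are computed from $\F_0$ and $\nabla\phi(\F_0)$, so they are locally bounded. Passing to the limit gives such a minorant at every $\F_0$. It remains to put $\F=\G^{-1}$ and to use $|\G^{-T}\ba|=|\G\ba^\perp|/\det\G$.
\end{proof}

\section{Appendix. Auxiliary results}
We list the known results used above. All functions are real-valued.

\begin{itemize}
\item[(A1)] (\cite{Dac}) Polyconvex functions are quasiconvex, quasiconvex functions are rank-one convex, and rank-one convex functions are locally Lipschitz. Each of the three properties is preserved by suprema that are finite everywhere, and by composition with maps $\F\mapsto\bA(\F-\F_*)\bV$. A polyconvex function bounded above by $C(1+|\F|^p)$, with $p<2$, is convex. If $\phi$ is continuous and has a quasiconvex minorant, then
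$$
Q\phi(\F)=\inf\Big\{\int_D\phi(\F+\nabla\bv):\bv\in W^{1,\infty}_0(D,\R^m)\Big\}.
$$

\item[(A2)] (\cite{ZhL}, \cite{MuL}) For compact $\bK$, the hull $Q\bK$ consists of the matrices $\F$ with $f(\F)\le\max_\bK f$ for all quasiconvex $f$. It is the set of barycenters of homogeneous gradient Young measures supported in $\bK$, and it is also the zero set of $Q\dist(\cdot,\bK)$.

\item[(A3)] (\cite{MuD}) A compactly supported homogeneous gradient Young measure carried by the diagonal $2\times2$ matrices satisfies Jensen's inequality for every separately convex function of the two diagonal entries.

\item[(A4)] (\cite{FMP}, \cite{Dac}) If $\bv_k$ is bounded in $W^{1,2}(D,\R^m)$, then along a subsequence there are $\bw_k$, bounded in $W^{1,2}$, such that $|\nabla\bw_k|^2$ is equi-integrable and
$$
|\{\bw_k\ne\bv_k\hbox{ or }\nabla\bw_k\ne\nabla\bv_k\}|\to0.
$$
A quasiconvex integrand that is bounded below and has at most quadratic growth defines a sequentially weakly lower semicontinuous functional on $W^{1,2}$.

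\item[(A5)] (Montgomery, Samelson and Borel; see \cite[7.13]{Bes}) If a closed subgroup of $O(N)$, $N\ge2$, is transitive on the sphere, so is its identity component. Up to conjugation, that component is one of the groups in Theorem \ref{main}, or $Sp(n)$, $Sp(n)U(1)$, $Sp(n)Sp(1)$ with $N=4n\ge8$, or $\Spin(9)$ with $N=16$. The stabilizers of a unit vector in $SO(N)$ ($N\ge3$), $G_2$ and $\Spin(7)$ are $SO(N-1)$, $SU(3)$ and $G_2$, and they are transitive on the unit sphere of its orthogonal complement.

The group $\Spin(9)$ is its own normalizer in $O(16)$: its automorphisms are inner, its commutant is $\R$, and it contains $-\id$. The Hopf map intertwines its action with that of $SO(9)$ on $\R^9$ (\cite{GWZ}).
\end{itemize}

\end{document}
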